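# Which bosonic Gaussian states are classical to learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of copies needed to learn an $n$-mode bosonic Gaussian state depends on how cold the state is and on how many copies can be measured jointly. Chen, Mele, Mele and Preskill found the single-copy rate as a function of the lowest temperature. Rubin extended it to blocks of $k$ copies and to several families of spectra. We treat all spectra and all block sizes, assuming only bounded squeezing.

1. *Each cold mode has its own price.* If the $j$-th smallest thermal occupation is promised to be at least $\nu_j\ge0$, the sample complexity in trace distance is
$$\Theta\Big(\frac1{\varepsilon^2}\sum_{j=1}^n j\Big(1+\min\Big\{\frac{j}{\sqrt k},\sqrt{\frac{j}{k\nu_j}},\frac1{\nu_j}\Big\}\Big)\Big),$$
with universal constants. In particular, the $k$-copy rate without any temperature promise is $\Theta(n^3/(\varepsilon^2\min\{\sqrt k,n\}))$.
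2. *The hardest bands hold one photon.* If the occupations are known within a factor of two, one explicit formula gives the optimal error for every spectrum. It is tight up to constants for a bounded number of temperature bands, and up to logarithms in general. A band holding $P$ photons enters the rate through $\min\{P,1/P\}$.

## 1 Introduction

A classical Gaussian distribution in $2n$ variables can be learned from $\Theta(n^2/\varepsilon^2)$ samples. An $n$-mode bosonic Gaussian state can be learned from as many copies if they are all measured together [CFG+26]. When copies are measured one at a time, temperature matters. Chen, Mele, Mele and Preskill [CMMP26, Theorem 3] proved that under the promise $\Sigma\succeq(\frac12+\nu)I$ on the covariance, the single-copy sample complexity is
$$\Theta\big(n^2\min\{n,1+1/\nu\}/\varepsilon^2\big).$$
They also proved a lower bound for measurements on $k$ copies and asked for the tight rate.

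A multimode field seldom has one temperature. It may contain a few bright modes, many dim ones, and some that are empty. Rubin [Rub26b] has determined the $k$-copy rate for the promise above and for several types of spectra. He leaves open the case in which nearly pure modes appear beside modes of intermediate temperature, and a general state contains both. We therefore ask:

> *Given an arbitrary thermal spectrum, how many copies does tomography take when at most $k$ of them are measured at once?*

### 1.1 Background

A Gaussian state is specified by its mean $\mu$ and covariance $\Sigma$, with the vacuum at $\Sigma=I/2$. A Gaussian unitary takes it to a product of thermal modes. Their mean photon numbers $\nu_1(\rho)\le\dots\le\nu_n(\rho)$ are the *occupations* of $\rho$. The state is *passive* if this unitary can be taken to conserve photon number.

A *$k$-copy protocol* measures at most $k$ fresh copies in each round. It may choose the block size and the POVM from earlier outcomes, but it keeps no quantum memory. It *learns a class to error $\varepsilon$* if, for every state in the class, its output is within trace distance $D_{\rm tr}=\frac12\|\cdot\|_1$ at most $\varepsilon$ with probability at least $2/3$.

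Let $\mathcal G$ be the set of Gaussian states with $\Sigma\succeq I/4$. This bounds the squeezing, but not the temperature or the mean. For a *profile* $\boldsymbol\nu=(0\le\nu_1\le\dots\le\nu_n)$, define
$$\mathcal G_\ge(\boldsymbol\nu)=\{\rho\in\mathcal G:\nu_j(\rho)\ge\nu_j\ \forall j\},\qquad \mathcal G_\approx(\boldsymbol\nu)=\{\rho\in\mathcal G:\nu_j/2\le\nu_j(\rho)\le2\nu_j\ \forall j\}.$$

The squeezing bound can be relaxed at an additive cost. If $\Sigma\succeq I/E$, the procedure of [BMEM25] uses $O((n+\log\log\log E)\log\log E)$ single copies. With high probability it finds a Gaussian unitary after which $\Sigma$ exceeds a universal multiple of $I$. Our upper bounds hold with any such multiple in place of $1/4$.

### 1.2 Results

Our first result replaces the single temperature of [CMMP26] by an arbitrary profile, and single copies by blocks.

**Theorem 1 (Tight rate for every lower profile).** *There is a universal $\varepsilon_0>0$ such that the following holds for all $n,k\ge1$, all profiles $\boldsymbol\nu$ and all $0<\varepsilon<\varepsilon_0$. The number of copies necessary and sufficient to learn $\mathcal G_\ge(\boldsymbol\nu)$ to error $\varepsilon$ with a $k$-copy protocol is $\Theta(\mathcal R_k(\boldsymbol\nu)/\varepsilon^2)$, where*
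$$\mathcal R_k(\boldsymbol\nu)=\sum_{j=1}^n j\left(1+\min\left\{\frac j{\sqrt k},\ \sqrt{\frac j{k\nu_j}},\ \frac1{\nu_j}\right\}\right).$$
*The constants are universal, and the lower bound uses only passive states.*

A constant profile gives the rate of [CMMP26, Theorem 3] when $k=1$, and that of [Rub26b, Theorem 2.22] for general $k$. The zero profile shows that the lower bound of [CMMP26, Theorem 2] is attained with no promise on the temperature.

**Corollary 2.** *The $k$-copy sample complexity of $\mathcal G$ is $\Theta\big(n^3/(\varepsilon^2\min\{\sqrt k,n\})\big)$.*

A lower profile does not record that very cold states become easy again. Our second result does. For integers $b\ge0$, let
$$t_b=2^{-b},\qquad m_b=\#\{j:t_b/2<\nu_j\le t_b\},\qquad d_b=\#\{j:\nu_j\le t_b\},\qquad P_b=m_bt_b .$$
Thus *band* $b$ has $m_b$ modes and about $P_b$ photons, and $d_b$ counts the modes in this band or colder, including pure ones. Put
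$$f_k(P)=\min\{p,\sqrt{p/k}\},\qquad p=\min\{P,1/P\}.$$

**Theorem 3 (Optimal error for every spectrum).** *Let $\varepsilon^\star$ be the infimum of the errors to which a $k$-copy protocol with $N$ copies can learn $\mathcal G_\approx(\boldsymbol\nu)$. Define*
$$\Phi=\max\left\{\frac n{\sqrt N},\ \max_{b:\,m_b>0}\min\left\{P_b,\ m_b\sqrt{\frac{d_b\,f_k(P_b)}N}\right\}\right\}.$$
*Let $B-1$ be the number of nonempty bands with $t_b\ge N^{-1/2}$, so that $B\le2+\frac12\log_2N$. There are universal $c,C>0$ such that, for all $n,k,N\ge1$ and all $\boldsymbol\nu$,*
$$c\min\{1,\Phi\}\ \le\ \varepsilon^\star\ \le\ CB^3\,\Phi .$$

### 1.3 Discussion

Theorem 3 lets one decide classicality band by band. A band with far fewer than $\varepsilon$ photons can be ignored. Any other band costs about $d_bm_b^2f_k(P_b)/\varepsilon^2$ copies. Up to logarithms, a spectrum is classical to learn in the sense of [CMMP26] exactly when each of these costs, at $k=1$, is $O(n^2/\varepsilon^2)$.

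The function $f_k$ peaks at one photon and is invariant under $P\mapsto1/P$. Entanglement across copies helps a band only when $1/k<P_b<k$. Below this window a block rarely contains two photons of the band. Above it, heterodyne detection is already as good as any $k$-copy measurement.

For example, take $m$ thermal sources of equal occupation at most one, with $P$ photons in total, and let the other $n-m$ modes be empty. For $\varepsilon\ll\min\{1,P\}$ the sample complexity is $\Theta((n^2+nm^2f_k(P))/\varepsilon^2)$. So up to $\sqrt n$ such sources are classical to learn at any brightness.

As an example of Theorem 1, leave $q\le n/2$ modes unconstrained, and let the others have occupation at least $\nu\in[1/n,1]$. Then
$$\mathcal R_k\asymp n^2+q^3/\sqrt k+n^2\min\{1/\nu,\sqrt{n/(k\nu)}\}.$$

### 1.4 Related works

**Gaussian state learning.** See [BMEM25, CMF+26, CFG+26] for Gaussian and collective measurements. The closest work is Rubin's. In [Rub26a] he closed the $k$-copy gap for cold passive states. In [Rub26b] he obtained the following rates:

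- the single-copy rate for general profiles with bounded covariance (Theorem 2.6);
- the $k$-copy rate for $\Sigma\succeq(\frac12+\nu)I$ with $1/n\le\nu\le1$ (Theorem 2.22);
- the $k$-copy rate when every band holds at least one photon, up to the cost of a pilot round and with constants that depend on a temperature bound (Theorems 2.24–2.26);
- the rate for one band with less than one photon, alone or beside warm modes, and a cross term for a two-band family (Theorems 2.28, 2.30 and 2.31).

His Table 1 lists nearly pure bands beside intermediate bands as open. Theorem 3 determines that case up to constants for any fixed number of bands, and covers all other spectra up to logarithms. Theorem 1 has no logarithm, no pilot term and no restriction on the profile. Rubin also removes the dependence on squeezing in several settings, which we do not attempt.

**Finite-dimensional tomography.** The $k$-copy rate was determined in [CLL24, PSW25, KLMR26], and its dependence on rank in [NZ26]. We borrow several ideas from this literature.

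- Our block measurement is a bosonic version of the quasi-purification of [PSTW25]. Random purification of passive bosons is due to [MGC+25, WW25], and heterodyne detection on Howe blocks appears in [Rub26b].
- Removing eigenvalues scale by scale follows [CHL+23, FO24].
- Bounding the trace of the Fisher information follows [GM00, KLMR26, NZ26]. The last of these treats the rank-constrained problem that is analogous to Lemma 8.

### 1.5 Outlook

We do not know the exact dependence on $B$ in Theorem 3. Our protocols are adaptive and are given the profile, and we have not determined the non-adaptive rate. We make no claim about gate complexity.

## 2 Technical Summary

Both bounds come from the Young diagram that Howe duality attaches to $k$ copies of a set of modes. If one copy holds $P$ photons, the natural noise level for estimating the occupation matrix is
$$\eta(P)=\min\{1,P,\sqrt{P/k}\}.$$

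**Lower bounds.** We tilt a band slightly into the colder modes. The Fisher information for the tilt is controlled by the length of the first row of the diagram. The colder modes enter only as added noise, so one estimate covers every spectrum. The van Trees inequality then adds up the costs of disjoint groups of modes.

**Upper bounds.** Heterodyne detection first reduces the task to estimating the occupation matrix of the cold modes. A block whose diagram has $\ell$ rows can be compressed to $\ell$ copies without changing this matrix. Heterodyning the compressed block adds noise $\ell/k\approx\eta(P)$ instead of $1$. We use this measurement to peel off bands from hot to cold, which proves Theorem 3. For Theorem 1, peeling only finds an approximate eigenbasis. A second round then measures disjoint pairs of noise levels on the same copies, which avoids a logarithmic loss.

## 3 Additional notations and preliminaries

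The letters $c,C$ denote positive universal constants that may change between lines, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\|\cdot\|$ for the operator norm and $\mathrm{ev}_j(A)$ for the $j$-th smallest eigenvalue. With $\omega(P)=\min\{P,\sqrt P\}$, the definitions give
$$m_b\sqrt{d_bf_k(P_b)/N}=\omega(P_b)\,\sqrt{d_b\,\eta(P_b)/N}\,\big/\,t_b.\tag{1}$$

**Facts about Gaussian states.** After subtracting the mean, put $\mathsf N_{ij}=\langle\hat a_j^\dagger\hat a_i\rangle$ and $\mathsf M_{ij}=\langle\hat a_i\hat a_j\rangle$, and let
$$G=\begin{pmatrix}\mathsf N&\mathsf M\\ \overline{\mathsf M}&I+\overline{\mathsf N}\end{pmatrix}\succeq0,\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
The matrix $G+J/2$ is $\Sigma$ in the complex basis. Gaussian unitaries act on $G$ by congruences that preserve $J$. Williamson's normal form and Sylvester's law of inertia therefore give, for $t>0$,
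$$\#\{j:\nu_j(\rho)<t\}=\text{the number of negative eigenvalues of }G-tJ.\tag{2}$$

The passive state with occupation matrix $\mathsf N$ is $\rho_{\mathsf N}=\Gamma(\mathsf R)/\det(I+\mathsf N)$. Here $\mathsf R=\mathsf N(I+\mathsf N)^{-1}$, and $\Gamma$ is the direct sum of the symmetric tensor powers. In this state, $\hat H=\sum H_{ij}\hat a_i^\dagger\hat a_j$ has mean $\operatorname{Tr}(H\mathsf N)$ and variance $\operatorname{Tr}(H\mathsf NH(I+\mathsf N))$.

**Lemma 4 (Removing pair correlations).** *For a centered Gaussian state $\rho$, let $\mathsf N_0=\mathsf N-\mathsf M(I+\overline{\mathsf N})^{-1}\overline{\mathsf M}\succeq0$ and $\widetilde{\mathsf M}=(I+\mathsf N)^{-1/2}\mathsf M(I+\overline{\mathsf N})^{-1/2}$. Then $D_{\rm tr}(\rho,\rho_{\mathsf N_0})\le\|\widetilde{\mathsf M}\|_F$.*

*Proof.* Put $Q=G+\operatorname{diag}(I,0)$ and $w=(z,\bar z)$. The Husimi function of $\rho$ is $\langle z|\rho|z\rangle=(\det Q)^{-1/2}e^{-w^\dagger Q^{-1}w/2}$. The upper left block of $Q^{-1}$ is $(I+\mathsf N_0)^{-1}$. Comparing Husimi functions gives $\rho=\gamma\,\hat K\rho_{\mathsf N_0}\hat K^\dagger$, where $\hat K$ is the exponential of a quadratic form in creation operators and
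$$\gamma=\frac{\det(I+\mathsf N_0)}{\sqrt{\det Q}}=\det(I-\widetilde{\mathsf M}\widetilde{\mathsf M}^\dagger)^{1/2}\ge1-\|\widetilde{\mathsf M}\|_F^2 .$$
Write $\rho_{\mathsf N_0}=\sum p_i|\phi_i\rangle\langle\phi_i|$, with each $\phi_i$ of definite photon number. Then $\langle\phi_i|\hat K|\phi_i\rangle=1$. So the purifications $\sum\sqrt{\gamma p_i}\,\hat K\phi_i\otimes|i\rangle$ and $\sum\sqrt{p_i}\,\phi_i\otimes|i\rangle$ have overlap $\sqrt\gamma$, and $D_{\rm tr}\le\sqrt{1-\gamma}$. ∎

**Lemma 5 (Distance between passive states).** *Let $\mathsf N,\mathsf N'\succeq0$ and $W=(I+\mathsf N)^{-1/2}$. If $\mathsf N'-\mathsf N=E+Y\mathsf N^{1/2}+\mathsf N^{1/2}Y^\dagger$, then*
$$D_{\rm tr}(\rho_{\mathsf N},\rho_{\mathsf N'})\lesssim\|WEW\|_1+\|WY\|_F .$$

*Proof.* We first record two bounds. If $\mathsf N_1\preceq\mathsf N_2$, then $\Gamma(\mathsf R_1)\preceq\Gamma(\mathsf R_2)$, so
$$D_{\rm tr}(\rho_{\mathsf N_1},\rho_{\mathsf N_2})\le1-\frac{\det(I+\mathsf N_1)}{\det(I+\mathsf N_2)}\le\operatorname{Tr}\big[(I+\mathsf N_1)^{-1}(\mathsf N_2-\mathsf N_1)\big].\tag{3}$$

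Next consider a path through $\mathsf N_1\succ0$ with velocity $\dot{\mathsf N}=YL^\dagger+LY^\dagger$, where $LL^\dagger\preceq\mathsf N_1$. Solve $\dot{\mathsf R}=\frac12\{H,\mathsf R_1\}$ for Hermitian $H$. Then $\dot\rho=\frac12\{\hat H-\langle\hat H\rangle,\rho\}$, so the quantum Fisher information is $F=\operatorname{Var}\hat H=\operatorname{Tr}(H\dot{\mathsf N})$ (compare [Mon13]). Cauchy–Schwarz gives $F\le2\sqrt F\,\|(I+\mathsf N_1)^{-1/2}Y\|_F$. Hence
$$\|\dot\rho\|_1\le\sqrt F\le2\|(I+\mathsf N_1)^{-1/2}Y\|_F.\tag{4}$$

We may assume that both terms in the claimed bound are at most $1/16$. Put $L_s=\mathsf N^{1/2}+sY$ for $s\in[0,1]$. Since $L_sL_s^\dagger\succeq\frac12\mathsf N-YY^\dagger$, both $I+L_sL_s^\dagger$ and $I+\mathsf N'$ are at least $\frac14(I+\mathsf N)$. Integrate (4) along $L_sL_s^\dagger+\delta I$ and let $\delta\to0$, using (3). This gives $D_{\rm tr}(\rho_{\mathsf N},\rho_{L_1L_1^\dagger})\le2\|WY\|_F$.

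Finally, write $\mathsf N'-L_1L_1^\dagger=E-YY^\dagger=Z_+-Z_-$, where $WZ_\pm W$ are the positive and negative parts of $W(E-YY^\dagger)W$. Apply (3) twice, with the common upper bound $L_1L_1^\dagger+Z_+=\mathsf N'+Z_-$. The remaining distance is at most $4(\|WEW\|_1+\|WY\|_F^2)$. ∎

**Facts from representation theory.** By Howe duality [How95], the Fock space of $k$ copies of $d$ modes is
$$\bigoplus_{\lambda:\ \ell(\lambda)\le\min\{d,k\}}S_\lambda^{(d)}\otimes S_\lambda^{(k)}$$
as a representation of $\mathrm U(d)\times\mathrm U(k)$. Here $\ell=\ell(\lambda)$ is the number of rows of $\lambda$, and $\lambda_1$ is the length of its first row. The next lemma is an operator form of the first-moment bound for longest monotone subsequences. Sharp asymptotics for part (b) are in [Joh00].

**Lemma 6 (Shape of the diagram).** *Measure $\lambda$ on $k$ copies of a state.*

*(a) If the state has $d$ modes and at most $T$ photons in expectation, then $\log\mathbb E e^{\ell}\le4k\min\{\eta(T),d/k\}$.*

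*(b) If the state is $\rho_{tI_m}$ with $t\le1/100$, and $P=mt$, then $\mathbb E\lambda_1\lesssim1+P+\sqrt{kP}+kt$.*

*Proof.* Fix $p\ge1$. On the $r$-photon sector, let $\Pi_S^\pm$ symmetrize or antisymmetrize the $\mathbb C^d$ factors of the photons in $S\subseteq[r]$. The sum $\hat C^\pm=\sum_{|S|=p}\Pi^\pm_S$ is central in the group algebra of the symmetric group. It therefore acts on the Specht module of $\lambda$ as a scalar.

By the branching rule, this scalar is nonzero for $\hat C^+$ if $\lambda_1\ge p$, and for $\hat C^-$ if $\ell\ge p$. A nonzero scalar is at least one, because the trace of a sum of projectors is at least its rank. Hence $\Pr(\lambda_1\ge p)\le\langle\hat C^+\rangle$ and $\Pr(\ell\ge p)\le\langle\hat C^-\rangle$.

In second quantization, $\hat C^\pm=\sum_\phi\hat A_\phi^\dagger\hat A_\phi$. Here $\phi$ runs over an orthonormal basis of the sector $(p)$ or $(1^p)$, and $\hat A_\phi^\dagger$ is the polynomial in creation operators that creates $\phi$ from the vacuum.

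(a) The $\hat A_\phi$ can be taken to be the $p\times p$ minors of the matrix $(\hat a_{is})$, divided by $\sqrt{p!}$. Here $i$ labels modes and $s$ labels copies. A minor is linear in each of $p$ different copies. Independence of the copies shows that $\langle\hat A_\phi^\dagger\hat A_\phi\rangle$ is the corresponding principal minor of $A=(\langle\hat a_j^\dagger\hat a_i\rangle)$. Thus
$$\Pr(\ell\ge p)\le\binom kp\frac{(\operatorname{Tr}A)^p}{p!}\le\frac{(kT)^p}{p!^2}.$$
It follows that $\mathbb Ee^\ell\le\sum_{p\ge0}(ekT)^p/p!^2\le\exp\min\{ekT,2\sqrt{ekT}\}$. Combine this with $\ell\le\min\{d,k\}$.

(b) In a thermal state $\langle\hat A_\phi^\dagger\hat A_\phi\rangle=t^p$. Hence
$$\Pr(\lambda_1\ge p)\le t^p\binom{m+p-1}p\binom{k+p-1}p\le\Big[e^2\Big(t+\frac{P+kt}p+\frac{kP}{p^2}\Big)\Big]^p .$$
This is at most $2^{-p}$ once $p\ge C(P+kt+\sqrt{kP})$. ∎

**Facts from estimation theory.** Let $\pi$ be a compactly supported density on $\mathbb R^p$ with $\sqrt\pi$ Lipschitz, and let $\mathcal I$ be the Fisher information matrix of the data. The van Trees inequality [GL95] states that every estimator satisfies
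$$\mathbb E\|\widehat X-X\|^2\ge\frac{p^2}{\mathbb E\operatorname{Tr}\mathcal I(X)+4\int\|\nabla\sqrt\pi\|^2}.\tag{5}$$
Fisher information adds over the rounds of an adaptive protocol, since each conditional score has mean zero. We write sums over outcomes. General POVMs are covered by taking the supremum over finite coarse-grainings.

We also use *amplification*. Run a learner with error $\varepsilon$ independently $r$ times. Take an estimate within $2\varepsilon$ of a majority of the estimates, and round it to the nearest state in a given compact family containing the true state. The result has error at most $6\varepsilon$ with probability at least $1-e^{-r/18}$.

## 4 $k$-copy lower bound for cold bands

### 4.1 Definitions

Take disjoint groups of modes. Group $g$ has $m_g$ signal modes and $d_g\ge m_g$ background modes. Fix $t_g\le1/100$ with $t_g\le\eta(P_g)$, where $P_g=m_gt_g$. Fix also a background matrix $0\preceq\mathsf C_g\preceq2t_gI_{d_g}$ and a radius $0<\xi_g\le1/20$.

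For $X\in\mathbb C^{d_g\times m_g}$, let $\Pi(X)$ project onto the column space of $\binom XI$. Let $\rho_X$ be the passive state in which group $g$ has occupation matrix
$$\mathsf N_g=(\mathsf C_g\oplus0)+t_g\Pi(X_g),\qquad\|X_g\|\le\xi_g .$$
The groups are independent, and any other modes are in a fixed thermal state.

The matrix $\mathsf N_g$ is congruent, through $\begin{pmatrix}I&X_g\\0&I\end{pmatrix}$, to $\mathsf C_g\oplus t_g(I+X_g^\dagger X_g)^{-1}$. By Ostrowski's theorem,
$$0.9\ \mathrm{ev}_j(\mathsf C_g\oplus t_gI)\le\mathrm{ev}_j(\mathsf N_g)\le1.11\ \mathrm{ev}_j(\mathsf C_g\oplus t_gI).\tag{6}$$
Put $\sigma^2=\sum_gP_g\xi_g^2$ and $\sigma_*=\max\{\sigma,\max_g\xi_g\}$.

**Proposition 7.** *Suppose that $\sigma\le1$ and that $\xi_g^2\le d_g\eta(P_g)/(Nt_g^2)$ for all $g$. A $k$-copy protocol that learns the family $\{\rho_X\}$ to error $\varepsilon$ from $N$ copies has $\varepsilon\gtrsim\sigma^2/\sigma_*$.*

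### 4.2 Fisher information of one block

**Lemma 8.** *Consider one group and drop its index. For every POVM on $k'\le k$ copies of $\rho_{t\Pi(X)}$, the Fisher information for the real and imaginary parts of $X$ satisfies*
$$\operatorname{Tr}\mathcal I\lesssim k'\,d\,t\,P/\eta(P).$$

*Proof.* Let $W=\binom XI$. A variation $\dot X$ changes $\Pi$ by $Z+Z^\dagger$, where $Z=(I-\Pi)\binom{\dot X}0(W^\dagger W)^{-1}W^\dagger$. The map $\dot X\mapsto Z$ is a contraction in Frobenius norm, so it suffices to bound the trace in the coordinates $Z$.

Let $\hat a_{js}$ denote the $m$ occupied modes and $\hat b_{is}$ the $d$ empty modes of copy $s$. Let $\varrho$ be the state of the block. Since $\hat b_{is}\varrho=0$, the rotation generated by $Z-Z^\dagger$ gives
$$\dot\varrho=\hat K\varrho+\varrho\hat K^\dagger,\qquad\hat K=\sum_{i,j,s}Z_{ij}\,\hat b_{is}^\dagger\hat a_{js}.$$
An effect $M$ has probability $p=\operatorname{Tr}(M\varrho)$. The gradient of $p$ has squared norm $4\sum_{ij}|z_{ij}|^2$, where $z_{ij}=\sum_s\operatorname{Tr}(M\hat b_{is}^\dagger\hat a_{js}\varrho)$.

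Let $\hat\Lambda$ be the observable $\lambda_1+1$ of the occupied modes. It commutes with $\varrho$. For a unit vector $u\in\mathbb C^m$, put $\hat a_s=\sum_ju_j\hat a_{js}$. We claim that
$$\sum_s\hat a_s^\dagger\hat\Lambda^{-1}\hat a_s\preceq I.\tag{7}$$
The left side commutes with $\mathrm U(k')$, so it preserves each sector $\lambda$, and it vanishes on the vacuum. By Pieri's rule, $\hat a_s$ maps sector $\lambda$ into sectors with one box removed, where $\hat\Lambda\ge\lambda_1$. On sector $\lambda$ we also have $\sum_s\hat a_s^\dagger\hat a_s\preceq\lambda_1$, since no entry of a weight of $S_\lambda^{(m)}$ exceeds $\lambda_1$. This proves (7).

With $x=t/(1+t)$, we have $\hat a_s\varrho=\sqrt x\,\varrho^{1/2}\hat a_s\varrho^{1/2}$. Therefore
$$\sum_ju_jz_{ij}=\sqrt x\sum_s\operatorname{Tr}\Big[\big(M^{1/2}\hat b_{is}^\dagger\varrho^{1/2}\hat\Lambda^{1/2}\big)\big(\hat\Lambda^{-1/2}\hat a_s\varrho^{1/2}M^{1/2}\big)\Big].$$
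Apply Cauchy–Schwarz and (7), and maximize over $u$. This yields
$$\sum_j|z_{ij}|^2\le t\,p\sum_s\operatorname{Tr}(M\,\hat b_{is}^\dagger\varrho\hat\Lambda\,\hat b_{is}).$$
Divide by $p$ and sum over the effects and over $i$. We get $\operatorname{Tr}\mathcal I\le4dtk'\,\mathbb E(\lambda_1+1)$.

The assumption $t\le\eta(P)$ implies $kt\le\sqrt{kP}$. Lemma 6(b) then gives $\mathbb E(\lambda_1+1)\lesssim\max\{1,P,\sqrt{kP}\}=P/\eta(P)$. ∎

### 4.3 Separation in trace distance

**Lemma 9.** *Assume $\sigma\le1$, and let $\mathcal L(X,X')=\sum_gt_g\|X_g-X_g'\|_F^2$. Then $\mathcal L\le4\sigma^2$ and $D_{\rm tr}(\rho_X,\rho_{X'})\gtrsim\mathcal L(X,X')/\sigma_*$.*

*Proof.* The first claim follows from $\|X_g\|_F^2\le m_g\xi_g^2$. Put $\Delta_g=\Pi(X_g)-\Pi(X_g')$, so that $\|\Delta_g\|\le2\xi_g$. We have $\|\Delta_g\|_F\asymp\|X_g-X'_g\|_F$, because $\Pi$ is Lipschitz and $X=\Pi_{12}\Pi_{22}^{-1}$.

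For a small constant $c_1$, define
$$H=\frac{c_1}{\sigma_*}\bigoplus_g\Delta_g,\qquad\Delta=\bigoplus_gt_g\Delta_g,\qquad z=\operatorname{Tr}(H\Delta)\asymp\frac{c_1\mathcal L}{\sigma_*}\lesssim c_1 .$$
With $K=e^{iH}-I$, the unitary $e^{i\hat H}$ has expectation $\chi(\mathsf N)=\det(I-\mathsf NK)^{-1}$ in $\rho_{\mathsf N}$. Along the segment between the two occupation matrices,
$$\tfrac{d}{ds}\log\chi=\operatorname{Tr}[K(I-\mathsf N_sK)^{-1}\Delta].$$
Since $\|H\|\le2c_1$ and $\|\mathsf N_s\|\le1$ on the groups, block $g$ of $K(I-\mathsf N_sK)^{-1}-iH$ has Frobenius norm $O(c_1)\|H_g\|_F$. So the derivative is $iz(1+O(c_1))$, and the ratio of the two values of $\chi$ differs from one by at least $z/2$.

At both ends, $|\chi|\ge1-\frac12\operatorname{Var}\hat H\ge1-Cc_1^2\sigma^2/\sigma_*^2\ge\frac12$. The two expectations therefore differ by at least $z/4$. They differ by at most $2D_{\rm tr}$. ∎

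### 4.4 Putting everything together

*Proof of Proposition 7.* Give the $X_g$ independent priors
$$\pi_g(X)\propto h(\|X\|/\xi_g)^2\exp(-C_0d_g\|X\|_F^2/\xi_g^2).$$
Here $h$ equals $1$ on $[0,\frac12]$, vanishes on $[1,\infty)$, and is linear in between. For a large constant $C_0$, the untruncated Gaussian gives $\{\|X\|\le\xi_g/2\}$ probability at least $1/2$. Since the operator norm is 1-Lipschitz, it follows that $\int\|\nabla\sqrt{\pi_g}\|^2\lesssim d_g^2m_g/\xi_g^2$.

Amplify the protocol with $r$ repetitions, and condition on all groups except $g$. Adding $\mathsf C_g$ is a fixed Gaussian noise channel, and the other modes are a fixed ancilla. Both can be absorbed into the POVM. By Lemma 8 and the assumption on $\xi_g$, the transcript has
$$\operatorname{Tr}\mathcal I\lesssim rNd_gt_gP_g/\eta(P_g)\le r\,d_g^2m_g/\xi_g^2 .$$
Now (5), with $p=2d_gm_g$, gives $\mathbb E\|\widehat X_g-X_g\|_F^2\gtrsim m_g\xi_g^2/r$. Sum over $g$ with weights $t_g$ and use Lemma 9:
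$$c\sigma^2/r\le\mathbb E\,\mathcal L(\widehat X,X)\le C\varepsilon\sigma_*+4\sigma^2e^{-r/18}.$$
Taking $r$ to be a large constant proves the claim. ∎

## 5 Upper bound for every spectrum

### 5.1 Reduction to a cold occupation matrix

**Lemma 10.** *Let $\rho\in\mathcal G$ and $N\ge Cn^2$. From $N$ heterodyne measurements one can compute a Gaussian unitary $U$, a number $n'\le n$, and a diagonal matrix $D_h$ such that the following holds with probability $0.99$. The matrix $A=(\langle\hat a_j^\dagger\hat a_i\rangle)_{i,j\le n'}$ of $U\rho U^\dagger$, with the mean not subtracted, satisfies*

*(a) $\|A\|\le\frac12$ and $\nu_j(\rho)\le\mathrm{ev}_j(A)\le2\nu_j(\rho)+Cn/N$ for $j\le n'$;*

*(b) $D_{\rm tr}(U\rho U^\dagger,\rho_A\otimes\rho_{D_h})\lesssim n/\sqrt N$.*

*Proof.* The outcomes are Gaussian with covariance $\Sigma+I/2\preceq3\Sigma$. Put $\zeta=C\sqrt{n/N}$. The sample mean and the inflated sample covariance of [CMMP26, Section 7.2] satisfy, with probability $0.99$,
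$$\|\Sigma^{-1/2}(\widehat\mu-\mu)\|\le\zeta,\qquad\Sigma\preceq\widehat\Sigma\preceq(1+\zeta)\Sigma .$$
Let $U$ take the estimate to a centered product of thermal modes, with diagonal occupation matrix $D$. In this frame,
$$0\preceq\operatorname{diag}(D,I+D)-G\preceq\zeta\operatorname{diag}(I+D,I+D).\tag{8}$$
Call the $n'$ modes with $D_{jj}\le1/4$ *cold*, and let $D_h$ be the rest of $D$. Then $A=\mathsf N_c+\alpha\alpha^\dagger$, where $\mathsf N_c\preceq I/4$ is the cold block of $\mathsf N$ and $\|\alpha\|\lesssim\zeta$.

(a) Since $\mathsf N_c-tI$ is a principal block of $G-tJ$, equation (2) gives $\nu_j(\rho)\le\mathrm{ev}_j(\mathsf N_c)$.

For the other direction, let $O=\operatorname{diag}(D_h,I+D)\succeq I/4$. By (8), the block of $G$ complementary to $\mathsf N_c$ is at least $\frac34O$, and the off-diagonal block $F$ has $\|FO^{-1/2}\|\lesssim\zeta$. Therefore
$$G\succeq\operatorname{diag}(\mathsf N_c-C\zeta^2I,\ O/2).$$
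Applying (2) with $t\le1/8$ gives $\mathrm{ev}_j(\mathsf N_c)\le\nu_j(\rho)+C\zeta^2$ whenever $\nu_j(\rho)<1/8$. For the other indices, $\mathrm{ev}_j(\mathsf N_c)\le1/4\le2\nu_j(\rho)$. Adding $\alpha\alpha^\dagger$ raises each eigenvalue by at most $C\zeta^2$.

(b) A shift $\delta\mu$ of the mean costs at most $\frac12\|\Sigma^{-1/2}\delta\mu\|$ in trace distance [CMMP26, Section 7.1]. So centering the state costs $O(\zeta)$. By (8) and Lemma 4, passing to $\rho_{\mathsf N_0}$ costs $O(\sqrt n\,\zeta)$.

Apply Lemma 5 with base point $A\oplus D_h$. Let $\Pi_h$ project onto the modes that are not cold, put $Z=\mathsf N-\mathsf N_c\oplus D_h$, and take
$$E=\mathsf N_0-\mathsf N-\alpha\alpha^\dagger,\qquad Y=(Z\Pi_h-\tfrac12\Pi_hZ\Pi_h)D_h^{-1/2}.$$
The matrices $I+\mathsf N$, $I+D$ and $I+A\oplus D_h$ are comparable. Thus (8) gives $\|WEW\|_1\lesssim n\zeta^2$ and $\|WY\|_F\lesssim\sqrt n\,\zeta$. ∎

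From now on we apply $U$ to every copy and estimate $A$. Given an estimate $A'\succeq0$, the output is $U^\dagger(\rho_{A'}\otimes\rho_{D_h})U$.

### 5.2 Compressed heterodyne measurement

**Lemma 11.** *Consider a $d$-mode Gaussian state, not necessarily passive or centered. Suppose that $A=(\langle\hat a_j^\dagger\hat a_i\rangle)$ has $\|A\|\le1$ and $\operatorname{Tr}A\le T$. Put $\bar\eta=\min\{\eta(T),d/k\}$. There is a $k$-copy protocol that uses $N$ copies and returns a Hermitian $\widehat A$ with the following properties.*

*(a) If $k$ divides $N$, then $\mathbb E|\widehat A_{ij}-A_{ij}|^2\lesssim(A_{ii}+A_{jj}+\bar\eta)/N$.*

*(b) Let $0<t\le1$, $x\ge1$ and $\zeta^2=C(d+x)(t+\bar\eta)/(Nt^2)$. If $\zeta\le1$, then with probability at least $1-6e^{-x}$,*
$$\pm(\widehat A-A)\preceq\zeta(A+tI).$$

*Proof.* Use $\lfloor N/k\rfloor$ blocks of $k$ copies, or one block of $N$ copies if $N<k$. Let $N'\ge N/2$ be the number of copies used. On each block:

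1. Measure $\lambda$.
2. Replace the factor $S^{(k)}_\lambda$ by the maximally mixed state on $S_\lambda^{(\ell)}$. The result is a state of $d\times\ell$ modes.
3. Heterodyne these modes to obtain $Z\in\mathbb C^{d\times\ell}$.

Return $\widehat A=\sum(ZZ^\dagger-\ell I)/N'$, where the sum is over blocks.

Fix a unit vector $u$ and put $a=u^\dagger Au$. The number of photons in mode $u$, summed over the copies in a block, acts only on the factor $S_\lambda^{(d)}$. Step 2 therefore preserves its joint law with $\lambda$. Heterodyning $\ell$ modes that hold $K$ photons gives a squared norm with law $\mathrm{Gamma}(\ell+K)$. Summing over blocks, we obtain
$$N'u^\dagger\widehat Au\ \overset{\rm d}=\ \mathrm{Gamma}(L+K)-L.\tag{9}$$
Here $L$ is the total number of rows, and $K$ is now a sum of $N'$ independent single-copy photon counts $K_1$ of mean $a$.

Expand $\langle(\hat a^\dagger\hat a)^p\rangle$ by Wick's theorem into pairs and singletons. There are at most $8^pp!$ terms. By Cauchy–Schwarz, the first and last operators each contribute at most $\sqrt a$ to a term, and every other operator contributes at most $\sqrt{1+a}$. Thus $\mathbb EK_1^p\le16^p\,p!\,a$.

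(a) By (9), $u^\dagger\widehat Au$ has mean $a$ and variance $(\operatorname{Var}K+\mathbb EK+\mathbb EL)/N^2$. Lemma 6(a) gives $\mathbb EL\le4N\bar\eta$. The claim follows by polarization.

(b) Put $y=x+5d$. Each of the following holds with probability at least $1-2e^{-y}$:

- $|K-N'a|\lesssim\sqrt{Nay}+y$, by Bernstein's inequality;
- $L\le4N\bar\eta+y$, by Lemma 6(a), or by $L\le d$ when $N<k$;
- the Gamma variable is within $\sqrt{2(L+K)y}+y$ of $L+K$.

Together they give $|u^\dagger(\widehat A-A)u|\lesssim\sqrt{(a+\bar\eta)y/N}+y/N$. Since $a+\bar\eta\le(a+t)^2(t+\bar\eta)/t^2$ and $\zeta\le1$, this deviation is at most $\frac\zeta2(a+t)$ for a suitable $C$. Now take a union bound over a $\frac14$-net of the unit sphere of the form $A+tI$. Such a net has at most $9^{2d}\le e^{5d}$ points. ∎

### 5.3 Peeling

Start from $\mathcal V_1=\mathbb C^{n'}$, and let $A_i$ be the compression of $A$ to $\mathcal V_i$. Stage $i$ applies Lemma 11 to the modes in $\mathcal V_i$ of fresh copies, with a threshold $\tau_i$ in the role of $t$. Let $D_i$ be the part of the estimate $\widehat A_i$ with eigenvalues at least $\tau_i$. Let $\mathcal V_{i+1}$ be spanned by the remaining eigenvectors. All matrices are extended by zero to $\mathbb C^{n'}$.

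**Lemma 12.** *Suppose that $\pm(\widehat A_i-A_i)\preceq\zeta_i(A_i+\tau_iI)$ with $\zeta_i\le1/10$ for $i\le r$. Put $D=\sum_{i\le r}D_i$.*

*(a) We have $\|A_{i+1}\|\le2\tau_i$. Hence $\dim\mathcal V_{i+1}\le\#\{j:\mathrm{ev}_j(A)\le2\tau_i\}$.*

*(b) We have $A=D+A_{r+1}+\sum_i(Y_iD^{1/2}+D^{1/2}Y_i^\dagger)$, where $Y_i$ vanishes on $\ker D_i$ and*
$$\|Y_i\|_F^2\le40\zeta_i^2\operatorname{Tr}A_i,\qquad\|Y_iD^{1/2}\|_1\le10\zeta_i\operatorname{Tr}A_i .$$

*(c) $\displaystyle\operatorname{Tr}A_{r+1}\le2\sum_{j:\,\mathrm{ev}_j(A)\le8\tau_r}\mathrm{ev}_j(A)+8\sum_i\|Y_i\|_F^2$.*

*(d) $\pm(A-D-A_{r+1})\preceq\frac12D+160\sum_i\zeta_i^2\tau_i\,I$.*

*Proof.* On $\mathcal V_i=\operatorname{ran}D_i\oplus\mathcal V_{i+1}$, put $V=D_i\oplus\tau_iI$. Then $(1-\zeta_i)(A_i+\tau_iI)\preceq\widehat A_i+\tau_iI\preceq2V$. So $A_i-\widehat A_i=V^{1/2}KV^{1/2}$ with $\|K\|\le4\zeta_i$. This gives (a), using interlacing for the dimension. It also gives $\operatorname{Tr}D_i\le2\operatorname{Tr}A_i$ and
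$$A_i-D_i-A_{i+1}=D_i^{1/2}K_{11}D_i^{1/2}+\sqrt{\tau_i}\,(K_{21}D_i^{1/2}+D_i^{1/2}K_{21}^\dagger).$$

Take $Y_i=\frac12D_i^{1/2}K_{11}+\sqrt{\tau_i}K_{21}$. Since $\tau_i\operatorname{rank}D_i\le\operatorname{Tr}D_i$, we get $\|Y_i\|_F^2\le20\zeta_i^2\operatorname{Tr}D_i$. Hölder's inequality and a sum over $i$ give (b). Up to sign, the right side of the last display is at most $(4\zeta_i+\frac1{10})D_i+160\zeta_i^2\tau_iI$, which gives (d).

For (c), put $A_0=D+A_{r+1}$ and $Y=\sum Y_i$. Then $\|Y\|_F^2=\sum\|Y_i\|_F^2$ and
$$A+YY^\dagger=(A_0^{1/2}+Y)(A_0^{1/2}+Y)^\dagger .$$
Consider the sorted vectors of square roots of eigenvalues. Those of $A+YY^\dagger$ and $A_0$ are within Euclidean distance $\|Y\|_F$, by Mirsky's inequality. So are those of $A+YY^\dagger$ and $A$, because $(\sqrt x-\sqrt y)^2\le x-y$ for $x\ge y$. This matches the eigenvalues $x$ of $A_0$ with the eigenvalues $y$ of $A$ so that $\sum(\sqrt x-\sqrt y)^2\le4\|Y\|_F^2$.

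Every eigenvalue $x$ of $A_{r+1}$ is at most $2\tau_r$. If its partner has $y>8\tau_r$, then $x\le(\sqrt x-\sqrt y)^2$. Otherwise $x\le2y+2(\sqrt x-\sqrt y)^2$. Summing proves (c). ∎

### 5.4 Putting everything together

**Proposition 13.** *In the setting of Theorem 3, $\varepsilon^\star\lesssim B^3\Phi$.*

*Proof.* Put $\theta=C_1B^2\Phi$ for a large constant $C_1$. We may assume $\theta\le1$. Spend half of the copies on Lemma 10. Then
$$\nu_j/2\le\mathrm{ev}_j(A)\le4\nu_j+Cn/N\qquad(j\le n'),\tag{10}$$
and in particular $\nu_j\le1$ for $j\le n'$.

*Choice of stages.* Put $b_0=-1$, and let $b_i$ maximize $P_b$ over $b>b_{i-1}$. Stop as soon as this maximum is at most $\theta$. A selected band has $t_b>\Phi/n\ge N^{-1/2}$, so there are fewer than $B$ stages. Stage $i$ uses $\lfloor N/(2B)\rfloor$ copies and the threshold $\tau_i=t_{b_i}/32$.

Fix a stage, and write $b=b_i$ and $P=P_b$. Let $S_i$ be the set of indices with $\nu_j\le t_{b_{i-1}}/2$. The maximality of $P$ gives
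$$|S_i|\le d_b+P\sum_{b'<b}2^{b'}\le2d_b,\qquad\sum_{j\in S_i}\nu_j\le(B-1)P+\frac n{\sqrt N}\le BP.\tag{11}$$

*Induction.* We show that $\dim\mathcal V_i\le2d_b$ and $\operatorname{Tr}A_i\le9BP$ at every stage. For $i=1$ this follows from (10) and (11).

Assume it at stage $i$, and apply Lemma 11(b) with $x=d_b+10$. Since $\eta(9BP)\le9B\eta(P)$,
$$\zeta_i^2\lesssim B^2\Big(\frac{d_b\eta(P)}{Nt_b^2}+\frac{d_b}{Nt_b}\Big)\lesssim\frac{B^2\Phi^2}{\omega(P)^2}.$$
For the first term we used (1) and $P>\Phi$. For the second we used $d_b/(Nt_b)=d_bm_b/(NP)\le\Phi^2/P$.

Since $\omega(P)\ge\theta$, we have $\zeta_i\le1/10$ for large $C_1$. Lemma 12(b) gives
$$\|Y_i\|_F^2\lesssim B^3\Phi^2/\min\{1,P\}\le B^3\Phi^2/\theta .$$
The sum of these terms over the stages so far is $O(\theta/C_1^2)$.

By (10), $\mathrm{ev}_j(A)\le8\tau_i$ implies $j\in S_{i+1}$. Lemma 12(a) therefore gives $\dim\mathcal V_{i+1}\le|S_{i+1}|$, and Lemma 12(c) gives
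$$\operatorname{Tr}A_{i+1}\le8\sum_{j\in S_{i+1}}\nu_j+C\Phi^2+C\theta/C_1^2 .$$
With (11), this closes the induction for large $C_1$.

After the last stage $r$, all colder bands have $P_b\le\theta$, so the same bound gives $\operatorname{Tr}A_{r+1}\le9B\theta$. If there are no stages, this follows directly from (10). The integers $d_{b_i}$ are distinct, so the stages fail with total probability below $0.01$.

*Error.* Return $A'=D$. Apply Lemma 5 at base point $D$ to the decomposition in Lemma 12(b).

- Put $A_{r+1}$ and the stages with $P\le1$ into $E$. Each such stage has trace norm $O(\zeta_iBP)=O(B^2\Phi)$, so $\|E\|_1\lesssim B^3\Phi$.
- Put the stages with $P>1$ into $Y$. Then $\|Y\|_F^2\lesssim B^4\Phi^2$.

Adding the error in Lemma 10(b) finishes the proof. ∎

## 6 Tight upper bound under a lower profile

**Proposition 14.** *For $0<\varepsilon<1$, a $k$-copy protocol learns $\mathcal G_\ge(\boldsymbol\nu)$ to error $\varepsilon$ from $O(\mathcal R_k(\boldsymbol\nu)/\varepsilon^2)$ copies.*

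### 6.1 Definitions

Write $\mathcal R=\mathcal R_k(\boldsymbol\nu)$, and put
$$\kappa(j,t)=1+\min\{1/t,\sqrt{j/(kt)}\},\qquad u_j=\max\{\nu_j,1/j\}.$$
Then $\mathcal R=\sum_jj\,\kappa(j,u_j)$. Changing $j$ or $t$ by a constant factor changes $\kappa$ by at most a constant factor.

Let $N$ be a large constant multiple of $\mathcal R/\varepsilon^2$, and apply Lemma 10 with $N$ copies. Then $\mathrm{ev}_j(A)\ge\nu_j$. If $\nu_1>1$, there are no cold modes and we are done.

Otherwise, let $q$ be the largest $j$ with $\nu_j\le1/j$, and put $\tau=1/q$. Then $\nu_j>\tau/2$ for $j>q$. We may assume $k\le nq$, since $\mathcal R_{nq}\asymp n^2$.

For $t\ge\tau$, let $d(t)=\#\{j:\nu_j\le t\}\ge q$. We have
$$n^2+\frac{q^3}{\sqrt k}\lesssim\mathcal R,\qquad d(t)^2\kappa(d(t),t)\lesssim\mathcal R,\qquad\sum_jj\,\kappa(j,\nu_j+\tau)\lesssim\mathcal R.\tag{12}$$
The first bound holds because $u_j=1/j$ for $j\le q$. The second holds because $u_j\le2t$ for $d(t)/2\le j\le d(t)$. For the third, use $u_j=\nu_j$ when $j>q$, and bound the other terms by $q^2\kappa(q,\tau)$.

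Finally, put $\eta_*=\min\{1,n/k\}\ge\tau$. Let $h\ge0$ be the largest integer with $2^h\tau\le\eta_*$.

### 6.2 Finding an approximate eigenbasis

**Lemma 15.** *With $O(\mathcal R)$ copies one finds, with probability $0.99$, a matrix $V\succeq\tau I$ such that $\frac12V\preceq A+\tau I\preceq4V$.*

*Proof.* Peel at the thresholds $t=2^i\tau$ for $i=h,h-1,\dots,0$, with $x=q+10$ in Lemma 11(b). There are at most $1+\log_2q$ stages, so the total failure probability is below $0.01$. Let $C_2$ be a large constant.

The first stage has $\bar\eta\le\eta_*<2t$. With $\lceil C_2\mathcal R\rceil$ copies, it achieves $\zeta^2t\lesssim n/(C_2\mathcal R)\lesssim\tau/C_2$.

At a later stage the current matrix has norm at most $4t$. By Lemma 12(a), its dimension is at most $d=d(4t)$, and its trace is at most $4dt$. With $N_i$ copies, $\zeta^2t\lesssim d\,\kappa(d,t)/N_i$.

Put $w=\kappa(d,t)-1$, so that $w^2/d\le1/(kt)$. Also $1/n\le1/(kt)$, since $t\le\eta_*$. Therefore
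$$d\,\kappa(d,t)\le n+dw=(n^2)^{3/5}n^{-1/5}+(d^2w)^{3/5}(w^2/d)^{1/5}\lesssim\mathcal R^{3/5}(kt)^{-1/5},$$
by (12). Moreover,
$$q\,(kt)^{-1/5}=2^{-i/5}(q^3/\sqrt k)^{2/5}\lesssim2^{-i/5}\mathcal R^{2/5}.$$
Hence $d\,\kappa(d,t)\lesssim2^{-i/5}\tau\mathcal R$.

Choose $N_i=\lceil C_22^{-i/10}\mathcal R\rceil$. Then $\zeta^2t\lesssim2^{-i/10}\tau/C_2$, and the total number of copies is $O(\mathcal R)$. For large $C_2$, the sum of $160\zeta^2t$ over the stages is at most $\tau/4$, and every $\zeta$ is at most $1/10$. By Lemma 12(a) and (d), $V=D+\tau I$ has the required property. ∎

### 6.3 Measuring all scales on the same copies

Work in an eigenbasis of $V$, with eigenvalues $v_1\le\dots\le v_{n'}$. Then $A_{jj}\le4v_j$ and $v_j\ge(\nu_j+\tau)/4$. Define the norm
$$\|E\|_V^2=\sum_{i,j}\frac{|E_{ij}|^2}{v_i+v_j}.$$
This is the quadratic form of the inverse of the map $E\mapsto VE+EV$. It therefore decreases when $V$ increases in the semidefinite order.

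**Lemma 16.** *With $O(N)$ further copies one obtains a Hermitian $\widehat A$ with $\mathbb E\|\widehat A-A\|_V^2\lesssim\mathcal R/N$.*

*Proof.* Put
$$\eta_j=\min\{1,j/k,\sqrt{jv_j/k}\},\qquad\kappa_j=1+\eta_j/v_j .$$
The sequence $\eta_j$ is nondecreasing and at most $\eta_*$. Any set of modes within the first $j$ has $\bar\eta\le2\eta_j$ in Lemma 11. By (12), $\sum_jj\kappa_j\lesssim\mathcal R$. When $\eta_j<1$, checking the two possible values of $\eta_j$ gives
$$\kappa_j\asymp j/(k\eta_j).\tag{13}$$

For $0\le s\le h$, let $n_s=\#\{j:\eta_j\le2^{-s}\eta_*\}$, and put $n_{h+1}=0$. Define *level* $s$ to be $I_s=\{j:n_{s+1}<j\le n_s\}$.

Disjoint sets of modes can be measured simultaneously on the same block. We apply Lemma 11(a) in the following settings, rounding each number of copies up to a multiple of $k$.

1. Measure all modes together on $N$ copies.
2. Measure each level as a separate set, all on the same $N$ copies.
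3. For each gap $1\le\delta\le h$, measure the sets $I_s\cup I_{s+\delta}$ with $s\ge1$ on $2^{-\delta/4}N$ copies. Those with $\lfloor s/\delta\rfloor$ even are disjoint, and so are those with $\lfloor s/\delta\rfloor$ odd. Two settings per gap therefore suffice.

The total number of copies is $O(N+k(h+1))$. This is $O(N)$, because $k(h+1)\le k(1+\log_2(nq/k))\lesssim nq\le n^2$.

Consider an entry $(i,j)$ with $i\le j$, where $j\in I_s$ and $i\in I_{s+\delta}$. Read it from setting 1 if $s=0$, from setting 2 if $s\ge1$ and $\delta=0$, and from setting 3 otherwise. The noise of the measured set is $O(2^{-s}\eta_*)$. This is $O(\eta_j)$ when $s<h$, and $O(\tau)=O(v_j)$ when $s=h$. So $\mathbb E|\widehat A_{ij}-A_{ij}|^2/v_j$ is $O(\kappa_j)$ divided by the number of copies in the setting.

Settings 1 and 2 thus contribute $O(\sum_jj\kappa_j/N)=O(\mathcal R/N)$.

For setting 3, put $w_s=n_s^3\,2^s/(k\eta_*)$. By (13), $\kappa_j\lesssim n_s2^s/(k\eta_*)$ for $j\in I_s$ with $1\le s<h$. Its contribution is therefore at most a constant times
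$$\frac1N\sum_{s,\delta\ge1}2^{\delta/4}\,\frac{n_{s+\delta}\,n_s^2\,2^s}{k\eta_*}=\frac1N\sum_{s,\delta\ge1}2^{-\delta/12}\,w_s^{2/3}w_{s+\delta}^{1/3}\lesssim\frac1N\sum_{s\ge1}w_s,$$
where the last step is Hölder's inequality. Finally, by the definition of $n_s$ and (13),
$$\sum_{s\ge1}w_s\lesssim\sum_{j\le n_1}\frac{j^2}k\sum_{s:\,j\le n_s}\frac{2^s}{\eta_*}\lesssim\sum_{j\le n_1}\frac{j^2}{k\eta_j}\lesssim\mathcal R.\qquad∎$$

*Proof of Proposition 14.* Let $A'$ be the projection of $\widehat A$ onto the positive semidefinite cone in the norm $\|\cdot\|_V$, and put $\Delta=A'-A$. Projection does not increase the distance to $A$. By Lemmas 15 and 16 and Markov's inequality, with conditional probability $0.99$,
$$\|\Delta\|_{A+\tau I}\le\sqrt2\,\|\Delta\|_V\lesssim\sqrt{\mathcal R/N}.$$

Pass to an eigenbasis of $A$, with eigenvalues $a_j$. At most $q$ of them are below $\tau/2$. Let $E$ be the block of $\Delta$ on those indices. Then
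$$\|E\|_1\le\sqrt q\,\|E\|_F\le\sqrt3\,\|\Delta\|_{A+\tau I}.$$
Put $Y_{ij}=0$ on that block and $Y_{ij}=\Delta_{ij}/(\sqrt{a_i}+\sqrt{a_j})$ elsewhere. Then $\Delta=E+YA^{1/2}+A^{1/2}Y^\dagger$ and $\|Y\|_F\le\sqrt5\,\|\Delta\|_{A+\tau I}$.

Lemmas 5 and 10(b) bound the final error by $C\sqrt{\mathcal R/N}\le\varepsilon$. The protocol uses $O(N)$ copies and succeeds with probability at least $0.97$. ∎

## 7 Matching lower bounds

It remains to prove the term $n^2/\varepsilon^2$ for every spectrum, and to choose the groups in Proposition 7.

**Proposition 17.** *Any protocol, even a collective one, that learns $\mathcal G_\approx(\boldsymbol\nu)$ to error $\varepsilon$ from $N$ copies has $\varepsilon\gtrsim\min\{1,n/\sqrt N\}$. If $\nu_1\ge1$, passive states suffice for this bound.*

*Proof.* Let $m=\lceil n/2\rceil$. Either $m$ of the $\nu_j$ are at least one, or $m$ of them are at most one. Let $D$ be the diagonal matrix of these values, and keep the other modes thermal at their nominal occupations. The parameter is a real symmetric $m\times m$ matrix $X$ with $\|X\|_F\le\xi$, where $\xi$ is below a small constant.

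In the first case, use the passive state with occupation matrix $D^{1/2}(I+X)D^{1/2}$. Apply (4) with $L=D^{1/2}(I+X)^{1/2}$ and $Y=\frac12D^{1/2}\dot X(I+X)^{-1/2}$. It shows that the quantum Fisher information is $O(\|\dot X\|_F^2)$.

In the second case, apply the symplectic map $e^X\oplus e^{-X}$ to $\rho_D$. The quantum Fisher information is at most four times the variance of the generator. The generator is a quadratic form with coefficient matrix of Frobenius norm $O(\|\dot X\|_F)$, and the covariance is bounded. So the information is again $O(\|\dot X\|_F^2)$.

Both families lie in $\mathcal G_\approx(\boldsymbol\nu)$. Their position quadratures are centered Gaussians, with covariances
$$\tfrac12I+D^{1/2}(I+X)D^{1/2}\qquad\text{and}\qquad e^X(\tfrac12I+D)e^X .$$
In either case the covariances $\Sigma_X$ satisfy $\|\Sigma_X^{-1/2}\Sigma_{X'}\Sigma_X^{-1/2}-I\|_F\gtrsim\|X-X'\|_F$. In the second case this holds because the differential at zero, $\dot X\mapsto\{\dot X,\frac12I+D\}$, does not decrease the Frobenius norm.

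The total variation distance between centered Gaussians is at least $1/100$ times the minimum of one and this relative error [DMR18, Theorem 1.1]. Hence $D_{\rm tr}\gtrsim\|X-X'\|_F$.

Let $p=m(m+1)/2$ and $\xi^2=\min\{c,p/N\}$. Give the $p$ orthonormal coordinates of $X$ independent $\cos^2$ priors on $[-\xi/\sqrt p,\xi/\sqrt p]$. The prior term in (5) is $O(p^2/\xi^2)$. After amplification with $r$ repetitions, the data term is $O(rNp)$. Therefore
$$c\,\xi^2/r\le C\varepsilon^2+4\xi^2e^{-r/18}.$$
A large constant $r$ gives $\varepsilon\gtrsim\xi$. ∎

*Proof of Theorem 3.* The upper bound is Proposition 13. Proposition 17 gives the term $n/\sqrt N$ of the lower bound.

Fix a nonempty band $b$. If $d_b=1$, its term in $\Phi$ is at most $N^{-1/2}$. Otherwise put
$$m=\max\{1,\lfloor m_b/2\rfloor\},\qquad d=d_b-m,\qquad t=\tfrac34t_b,\qquad P=mt .$$
Then $d\ge m$, $d\asymp d_b$ and $P\asymp P_b$. If $t>1/100$ or $\eta(P)<t$, equation (1) shows that the term of band $b$ is $O(n/\sqrt N)$.

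In the remaining case, form a single group. Its signal modes are $m$ modes of the band. Its background consists of the other $d$ modes with $\nu_j\le t_b$, at their nominal occupations. All other modes also have their nominal occupations. By (6), the family lies in $\mathcal G_\approx(\boldsymbol\nu)$. Take
$$\xi=\min\big\{1/20,\ P^{-1/2},\ \sqrt{d\,\eta(P)/N}\,/\,t\big\}.$$
Proposition 7 gives $\varepsilon^\star\gtrsim\xi\,\omega(P)$. By (1), this is at least a constant times the minimum of one and the term of band $b$. ∎

*Proof of Theorem 1.* The upper bound is Proposition 14. Proposition 17, applied to the constant profile $2\max\{1,\nu_n\}$, gives $\varepsilon\gtrsim\min\{1,n/\sqrt N\}$ using passive states.

For each power of two $p$ with $4\le p\le n$, form a group from the modes $p/2<j\le p$, with
$$m=d=p/4,\qquad t=2u_p,\qquad\mathsf C=tI .$$
Then $P=mt\ge1/2$. Discard the groups with $t>1/100$ or $\eta(P)<t$; each of them has $\kappa(p,u_p)=O(1)$. Every retained group has $\eta(P)/t\gtrsim\kappa(p,u_p)$. Modes outside the retained groups have their nominal occupations. By (6), the family lies in $\mathcal G_\ge(\boldsymbol\nu)$.

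For $p\le j<2p$ we have $u_j\ge u_p/2$, and so $\kappa(j,u_j)\le2\kappa(p,u_p)$. Consequently,
$$\mathcal R\lesssim n^2+\mathcal R',\qquad\mathcal R'=\sum_{g\ \rm retained}m_gd_g\,\eta(P_g)/t_g .$$

If no group is retained, we are done. Otherwise take $\xi_g^2=\beta\,d_g\eta(P_g)/(Nt_g^2)$, with $\beta\le1$ as large as possible subject to $\sigma\le1/40$. Then $\sigma=\min\{1/40,\sqrt{\mathcal R'/N}\}$. Since $P_g\ge1/2$, every $\xi_g$ is at most $\sqrt2\,\sigma\le1/20$. Proposition 7 gives $\varepsilon\gtrsim\sigma$.

Together, the two bounds give $\varepsilon\gtrsim\min\{1,\sqrt{\mathcal R/N}\}$. For $\varepsilon<\varepsilon_0$, this says that $N\gtrsim\mathcal R/\varepsilon^2$. ∎

## References

[BMEM25] L. Bittel, F. A. Mele, J. Eisert, A. A. Mele. Energy-independent tomography of Gaussian states. arXiv:2508.14979.

[CFG+26] S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, F. Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.

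[CHL+23] S. Chen, B. Huang, J. Li, A. Liu, M. Sellke. When does adaptivity help for quantum state learning? FOCS 2023.

[CLL24] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.

[CMF+26] S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen, J. Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.

[CMMP26] S. Chen, A. A. Mele, F. A. Mele, J. Preskill. When are bosonic Gaussian states classical to learn? arXiv:2609.26705.

[DMR18] L. Devroye, A. Mehrabian, T. Reddad. The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

[FO24] S. T. Flammia, R. O'Donnell. Quantum chi-squared tomography and mutual information testing. Quantum 8, 2024.

[GL95] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 1995.

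[GM00] R. D. Gill, S. Massar. State estimation for large ensembles. Phys. Rev. A 61, 2000.

[How95] R. Howe. Perspectives on invariant theory: Schur duality, multiplicity-free actions and beyond. The Schur Lectures, 1995.

[Joh00] K. Johansson. Shape fluctuations and random matrices. Commun. Math. Phys. 209, 2000.

[KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.

[MGC+25] F. A. Mele, F. Girardi, S. Chen, M. Fanizza, L. Lami. Random purification channel for passive Gaussian bosons. arXiv:2512.16878.

[Mon13] A. Monras. Phase space formalism for quantum estimation of Gaussian states. arXiv:1303.3682.

[NZ26] A. Nayak, X. Zhou. Optimal low-rank quantum state tomography with bounded-sample joint measurements. arXiv:2609.10514.

[PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. arXiv:2511.15806.

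[PSW25] A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: a new unbiased estimator for full state tomography. arXiv:2510.07788.

[Rub26a] R. Rubin. Upper and lower bounds for few-copy Gaussian tomography, and the absence of a fermionic warm regime. arXiv:2611.07271.

[Rub26b] R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428, version 4.

[WW25] M. Walter, F. Witteveen. A random purification channel for arbitrary symmetries with applications to fermions and bosons. arXiv:2512.15690.
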